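# How many workers does it take to stop wage suppression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gig workers can resist low pay by organizing, but every member has to be recruited. We ask how much a collective containing an $\alpha$-fraction of the workers can force a platform to pay. We use the posted-price model of Stoica, Mendler-Dünner and Hardt, in which a platform buys $M$ tasks from independently arriving workers with bounded valuations. Our platform knows how the collective behaves and best-responds, subject to waiting for at most $N$ workers in expectation. Let $W(\alpha)$ be the largest sum of task-specific price floors that at most an $\alpha$-fraction of workers would undercut. First, we show that for any dependence across tasks, the best collective secures between $W(\alpha)$ and $W(\alpha+4M/(\delta N))/(1-\delta)$, for every $\delta\in(0,1)$. Against task-specific prices the upper bound becomes $W(\alpha+4M/N)$, and the constant $4$ is optimal. Second, for i.i.d. valuations whose support starts at zero and $N=CM$, total wages can be linear in $M$ only if $\alpha>1-1/C$, and then random recruiting is asymptotically optimal. Third, for uniform valuations and a single posted price, we determine the optimal total wage to second order. As $M\to\infty$ and then $C\to\infty$, it is $K+\sqrt{2\pi K/((1-\alpha)C)}+O(C^{-2/3})$, where $K=\ln\frac1{1-\alpha}$. A ladder of unequal floors attains this value, and a common floor does not.

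## 1 Introduction

A platform with many small tasks does not need most of its workers. It needs one cheap worker per task, and it can wait for that worker to arrive. Stoica, Mendler-Dünner and Hardt [2026], henceforth SMH, model this advantage. In their benchmark market, with uniform valuations, a platform completes $M$ tasks in linear time while paying only $O(\log M)$ in total. They then compare two responses by workers. A *horizontal* collective, recruited at random, leaves the order of the payments unchanged. A *vertical* collective, which lifts the cheapest $\epsilon$-fraction of valuations in many task categories, restores linear pay.

These two collectives are measured in different units. The first is measured in people, and the second in probability mass per category. When valuations are independent and continuous, different people are cheap in different categories. A vertical collective covering $k$ categories must then contain a fraction
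$$1-(1-\epsilon)^k$$
of all workers. For $\epsilon=0.01$ and $k=500$, this is $99.3\%$.

An organizer who counts people therefore faces a question that the comparison leaves unanswered. *With an $\alpha$-fraction of the workers, chosen and instructed in the best possible way, how high can wages be pushed?*

### 1.1 Our contributions

We let the organizer choose any collective of size $\alpha$, and we let the platform respond optimally. One option is to fix a floor for each category and recruit everyone who would work below one of the floors. The best such choice secures a total that we call the *floor value* $W(\alpha)$.

- **Floors are nearly optimal in every market.** For any joint distribution of valuations, no collective does much better than a floor collective with $O(M/N)$ more of the workers (Theorem 3.3). Against category-specific prices, the comparison has no multiplicative loss and we find the optimal constant (Theorem 3.4).
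- **At the linear scale, targeting helps only if workers differ persistently.** We show this for valuations that are i.i.d. given a worker's type. With a single type and no gap at zero, horizontal collectives are asymptotically optimal at this scale (Theorem 4.1). With several types, a patient platform pays per task the $\alpha$-quantile of the workers' lowest possible valuations (Proposition 4.3).
- **In the uniform market, the floors should be staggered.** We solve the single-price game to second order, with matching strategies for both sides (Theorem 5.1).

Table 1 collects the results for the uniform market.

| Collective | Share of workers | Total wages |
|---|---|---|
| Horizontal | $\alpha$ | $O(1/C)$ |
| Common floor | $\alpha$ | $K+O(1/C)$ |
| Best possible | $\alpha$ | $K+\sqrt{2\pi K/((1-\alpha)C)}+O(C^{-2/3})$ |
| Re-formed before every arrival | $\alpha$ at a time | $\Theta(\log M)$ |
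| Vertical, in $k=\Theta(M)$ categories | $1-(1-\epsilon)^k$ | $\Theta(M)$ |

*Table 1: Wages against a best-responding platform with a single price and expected wait $CM$. Here $\alpha\in(0,1)$ is fixed, $C$ is a large constant, $M\to\infty$, and $K=\ln\frac1{1-\alpha}$. The last row is due to SMH.*

### 1.2 Related work

SMH is the closest work. It analyzes one pricing rule against two kinds of collective, for valuations that are independent across categories. Its theorem on vertical collectives bounds the change in each marginal distribution, and our results are consistent with it. We bound the change in the joint distribution and optimize over both players. Measuring a collective by its share of the population follows Hardt et al. [2023]. Sigg et al. [2025] study workers who collectively decline low offers, and Battiloro et al. [2026] study several collectives acting on a classifier. Matching interdiction [Zenklusen, 2010] also removes part of a market in order to hurt an optimizer, but in a known, offline instance.

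Our upper bounds trade one resource against another, in the manner of Bulow and Klemperer [1996]. This approach has been developed for prophet inequalities [Brustle et al., 2024], and recently for their single-choice cost version [Azar and Biran, 2026]. There, the benchmark is a clairvoyant buyer and the added resource is arrivals. Here, the benchmark is a collective and the added resource is members.

Several of our tools are classical. The floor value is a chance-constrained program of the kind studied by Prékopa [1990]. The ratio $M/N$ recalls the violation bound of Calafiore and Campi [2005] for sampled convex programs; see also Hsu et al. [2016] on Walrasian prices computed from samples. Those results see the whole sample before choosing prices. Section 3.2 uses the Walrasian prices of the assignment game [Shapley and Shubik, 1971], their description as minimizers of a potential [Ausubel, 2006], and the monotonicity argument of Topkis [1978]. We prove the facts we need. To our knowledge, the value of the best collective of a given size has not been studied in this model.

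## 2 Market model

There are $M$ categories, each with one task. A *market* is a probability measure $\mu$ on $[0,1]^M$, the law of a worker's valuation profile $v$. It need not be a product measure. In the *uniform market*, $\mu$ is Lebesgue measure.

Workers arrive independently, one at a time. Before each arrival, the principal (the platform) posts a price $p\in[0,1]$. The worker accepts if $v_i\le p$ for some active category $i$. In that case the worker completes one such task and is paid $p$, and the category becomes inactive. Our results hold for any fixed rule by which workers choose among acceptable tasks. We also consider *menus*, which post a separate price $p_i$ for each active category.

**Wait time and payments.** Let $\mathrm{WAIT}$ be the number of arrivals until all tasks are done. Let $w_i$ be the wage paid in category $i$, and let $\mathrm{COST}=\sum_iw_i$. Strategies may be adaptive and randomized. Unlike SMH, we allow the price to change after a rejection. Our lower bounds hold against all such strategies, and only the strategy of Section 5 uses this freedom.

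We write $H_M=\sum_{j\le M}1/j$ and $S_M=\sum_{j\le M}j^{-1/2}$. Note that $\sqrt M\le S_M\le2\sqrt M-1$.

### 2.1 Collectives and price floors

A *collective of size $\alpha\in[0,1)$* recruits at most an $\alpha$-fraction of the workers, possibly on the basis of their valuations. It gives each member a new profile in $[0,1]^M$. The resulting laws $\nu$ are exactly those with $\mathrm{TV}(\mu,\nu)\le\alpha$. A member *strikes* if the new profile is $(1,\dots,1)$.

Throughout, $\beta=1-\alpha$ and $K=\ln(1/\beta)$. Given $\nu$, we fix a measure $\sigma$ of mass $\beta$ with $\sigma\le\mu$ and $\sigma\le\nu$, and call it the *outsiders*.

**Definition 2.1 (Value of organizing).** For $N\ge M$, let
$$V(\alpha,N)=\sup_{\nu:\,\mathrm{TV}(\mu,\nu)\le\alpha}\ \inf\big\{\mathbb E[\mathrm{COST}]:\ \mathbb E[\mathrm{WAIT}]\le N\big\}.$$
The infimum is over single-price strategies, which may depend on $\mu$ and $\nu$. The value $V^{\rm menu}\le V$ is defined in the same way with menus.

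**Definition 2.2 (Floor value).** A profile $v$ *undercuts* $f\in[0,1]^M$ if $v_i<f_i$ for some $i$. Let $U(f)$ and $U_\sigma(f)$ be the mass of such profiles under $\mu$ and $\sigma$. For $\alpha\ge0$, let
$$W(\alpha)=\max\Big\{\sum_if_i:\ U(f)\le\alpha\Big\}.$$

The maximum exists because $U$ is lower semicontinuous, and $W(\alpha)=M$ for $\alpha\ge1$. Suppose the organizer recruits the undercutters of a maximizer $f$ and has them strike. Then no task is bought below its floor, so
$$W(\alpha)\le V^{\rm menu}(\alpha,N)\le V(\alpha,N).\tag{1}$$
For upper bounds we use $U\le\alpha+U_\sigma$, which gives
$$\sum_if_i\le W\big(\alpha+U_\sigma(f)\big)\quad\text{for every }f.\tag{2}$$
In the uniform market the constraint reads $\prod_i(1-f_i)\ge\beta$. The AM–GM inequality then gives
$$W(\alpha)=M(1-\beta^{1/M})\le K,\qquad W(\alpha)\to K\ \text{ as }M\to\infty.\tag{3}$$

## 3 Price floors are nearly optimal collective action

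We now reverse (1). The idea is to turn the prices that the principal pays into floors that few outsiders undercut.

### 3.1 A single posted price

The rule of SMH keeps the success probability bounded below by a constant. Ours lets it fall as the tasks run out.

**Definition 3.1 (Square-root pricing).** Fix $\gamma\in(0,\beta]$ and let $q_j=\gamma\sqrt{j/M}$. When the active set $A_j$ has $j$ elements, let
$$P_j=\min\Big\{p:\ \sigma\big(\min_{i\in A_j}v_i\le p\big)\ge q_j\Big\},$$
and post $\bar P_j=\max_{k\ge j}P_k$.

An arrival accepts $\bar P_j$ with probability at least $q_j$. The expected wait is therefore at most $\sum_j1/q_j\le2M/\gamma$.

**Lemma 3.2 (Total payments).** *For every order in which the tasks are completed and every $\delta\in(0,1)$,*
$$(1-\delta)\sum_j\bar P_j\le W(\alpha+2\gamma/\delta).$$

*Proof.* Split $[M]$ into the blocks $B_k=\{j:(1-\delta)^{k+1}M<j\le(1-\delta)^kM\}$ for $k\ge0$. In each nonempty block, let $t_k$ maximize $P_j$. Define floors $f_i=\max\{P_{t_k}:i\in A_{t_k}\}$, where an empty maximum is $0$.

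By minimality of $P_j$, we have $\sigma(\min_{i\in A_j}v_i<P_j)\le q_j$. Hence
$$U_\sigma(f)\le\sum_kq_{t_k}\le\frac{\gamma}{1-\sqrt{1-\delta}}\le\frac{2\gamma}\delta .$$

Fix $x\ge0$ and let $j(x)=\#\{j:\bar P_j>x\}$. If $j(x)>0$, it is the largest $j$ with $P_j>x$. Let $B_k$ be its block. Then $P_{t_k}>x$, so at least $t_k\ge(1-\delta)j(x)$ floors exceed $x$. Integrating over $x$ gives $\sum_if_i\ge(1-\delta)\sum_j\bar P_j$. Now apply (2). ∎

**Theorem 3.3 (Single price).** *For every market, $\alpha\in[0,1)$, $N\ge M$ and $\delta\in(0,1)$,*
$$W(\alpha)\ \le\ V(\alpha,N)\ \le\ \frac1{1-\delta}\,W\Big(\alpha+\frac{4M}{\delta N}\Big).$$

*Proof.* If $2M/N\le\beta$, use square-root pricing with $\gamma=2M/N$. Otherwise the right side exceeds $M$, and the principal can post the price $1$. ∎

For $N=CM$, the extra membership is $4/(\delta C)$, regardless of the market and of $M$. Remark 5.3 shows that this is optimal up to the constant $4$.

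### 3.2 Category-specific prices

With menus, the factor $1/(1-\delta)$ disappears.

**Theorem 3.4 (Menus).** *For every market, $\alpha\in[0,1)$ and $N\ge M$,*
$$W(\alpha)\ \le\ V^{\rm menu}(\alpha,N)\ \le\ W\big(\alpha+S_M^2/N\big)\ \le\ W(\alpha+4M/N).$$
*For every $M$, the bound fails in the uniform market with $\alpha=0$ if $S_M^2$ is replaced by a smaller number. In particular, since $S_M^2/M\to4$, the constant $4$ is optimal.*

*Proof sketch.* The principal reserves a quota of outsiders for each category and posts the Walrasian prices for these quotas. Active categories have a quota proportional to $j^{-1/2}$, and a completed category keeps its last quota. Quotas only grow, so prices only rise. The mass of outsiders who undercut the final prices is at most the sum of the final quotas. Appendix A.1 has the full proof. ∎

A collective of size $\alpha$ has $\alpha N$ expected members among $N$ arrivals. The theorem says that against menus, any refinement of its tactics is worth at most *four more members per task*. Both upper bounds use only the outsiders' acceptances, so they remain true if members accept and decline adaptively.

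## 4 When a fraction of the workers is enough

We now ask when a collective of fixed size can restore linear wages. We begin with i.i.d. valuations that have no gap at zero, which is the wage suppression regime of SMH.

**Theorem 4.1 (Random recruiting is optimal at the linear scale).** *Let valuations be i.i.d. with a fixed CDF $D$ such that $D(x)>0$ for all $x>0$. For $\alpha\in(0,1)$ and $C>1$,*
$$\lim_{M\to\infty}\frac{V(\alpha,CM)}M=\frac{(1-\beta C)_+}{\alpha}.$$
*A horizontal collective whose members strike attains this limit.*

*Proof sketch.* While many categories are active, almost every outsider is cheap in one of them, whoever the outsiders are. Only their number matters. See Appendix A.2. ∎

Linear wages thus require $\alpha>1-1/C$, which means that fewer than $M$ outsiders are expected to arrive in time. For a more patient principal, Theorem 3.3 gives the order of wages.

**Observation 4.2.** *Let valuations be i.i.d. with $D(x)=x^a$ for some $a>0$. For fixed $\alpha\in(0,1)$ and $C>8/\beta$, we have $V(\alpha,CM)=\Theta(M^{\max\{0,\,1-1/a\}})$.*

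Targeting matters at the linear scale when being cheap is a trait of the worker. Suppose each worker draws a type $\omega$ and then i.i.d. valuations from a distribution $D_\omega$, with these laws independent of $M$. Let $\ell(\omega)$ be the left endpoint of the support of $D_\omega$.

**Proposition 4.3 (Worker types).** *Let $x_\alpha=\max\{x\in[0,1]:\mathbb P(\ell<x)\le\alpha\}$. Then $V(\alpha,CM)\ge x_\alpha M$ for all $M$ and $C\ge1$, and*
$$\lim_{C\to\infty}\limsup_{M\to\infty}\frac{V(\alpha,CM)}M=x_\alpha .$$

This is a setting in which a small, targeted collective succeeds. The workers to recruit are those with the lowest *possible* valuations, who need not have the lowest average ones. Strong correlation alone is not enough. Uniform marginals joined by an equicorrelated Gaussian copula have $\ell\equiv0$ at every correlation in $[0,1)$.

Finally, the logarithm found by SMH reappears when membership can change. A *rolling* collective recruits a new $\alpha$-fraction before each arrival, after seeing the price and the active set.

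**Proposition 4.4 (Rolling collectives).** *In any market with $M/N\le\beta$, a single-price principal can guarantee expected wait at most $N$ and cost at most $H_MW(\alpha+M/N)$ against every rolling collective. In the uniform market, a rolling collective can force every single-price principal to pay at least $\sum_{j\le M}(1-\beta^{1/j})=K\ln M+O(1)$.*

## 5 Staggered floors beat a common floor

In the uniform market all categories are alike, and equal floors maximize $W$. It is natural to expect that the best collective sets a common floor. Against a single posted price, it does not.

**Theorem 5.1 (The uniform market).** *Fix $\alpha\in(0,1)$ and consider single-price strategies in the uniform market.*

*(a) Let the undercutters of the ladder*
$$f_i=\frac KM\Big(\sqrt{M/i}-1\Big),\qquad i\in[M],$$
*strike. For large $M$ this collective has size at most $\alpha$. For every fixed $C\ge1$, every strategy with expected wait at most $CM$ then has*
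$$\mathbb E[\mathrm{COST}]\ \ge\ K+\sqrt{\frac{2\pi K}{\beta C}}-o(1)\qquad(M\to\infty).$$

*(b) As $C\to\infty$,*
$$\limsup_{M\to\infty}V(\alpha,CM)\ \le\ K+\sqrt{\frac{2\pi K}{\beta C}}+O(C^{-2/3}).$$

*Proof sketch.* A single price has to climb through all the floors. The faster it climbs, the more it overshoots each floor before a willing outsider arrives. For (a), we bound the overshoot in terms of the expected time spent at each price. The ladder is chosen so that no price is a better place to spend time than any other.

For (b), the principal adds a fixed amount to a pot before each arrival and divides it equally among the active tasks. Paying more than $K$ means that many outsiders undercut the final wages. Most of them undercut just one category, and by a small margin. A stopping inequality bounds how many of them can accumulate before one takes the task. Appendices A.3 and A.4 have the full proofs. ∎

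**Remark 5.2 (A common floor earns less).** Suppose the members are the undercutters of a common floor $f$, or a random $\alpha$-fraction, in which case set $f=0$. Let $c=4/(\beta C)\le1$, and post $\min\{1,f+c/\sqrt{jM}\}$ when $j$ tasks remain. The success probability is at least $\beta(1-e^{-c\sqrt{j/M}})\ge\frac{\beta c}2\sqrt{j/M}$, so the expected wait is at most $CM$. The cost is at most $Mf+8/(\beta C)$, and $Mf\le K$ by (3). A common floor therefore gains $O(1/C)$ over $K$, while the ladder gains $\Theta(1/\sqrt C)$. By Theorem 3.4, menus reduce the gain of every collective to $O(1/C)$.

**Remark 5.3 (Tightness of Theorem 3.3).** Suppose Theorem 3.3 held with a constant $c>0$ in place of $4$. By (3), the choice $\delta=\sqrt{c/(\beta KC)}$ would give $V\le K+2\sqrt{cK/(\beta C)}+O(1/C)$ in the uniform market. Theorem 5.1(a) then forces $c\ge\pi/2$.

## 6 Discussion

Against a patient platform, organizing comes down to a static question: which floors can be defended with the members available? The answer depends on how much the sets of cheap workers overlap across tasks, and marginal distributions do not reveal this. An empirical study of organizing should therefore follow the same workers across tasks.

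Our model assumes that members keep their commitments and that the platform knows the resulting distribution. It measures total wages rather than members' own earnings, and much of the gain may go to outsiders. It would be useful to know which floors survive when membership must be individually worthwhile. The best constant in Theorem 3.3, which lies between $\pi/2$ and $4$, also remains open.

## A Appendix

### A.1 Category-specific prices

For $p\in[0,1]^M$ and a quota vector $u\ge0$, define
$$s(p,v)=\max_i(p_i-v_i)_+,\qquad G(p)=\int s(p,v)\,d\sigma(v),\qquad\Phi_u(p)=G(p)-u\cdot p .$$
The function $\Phi_u$ is continuous, so it has a minimizer on $[0,1]^M$.

**Lemma A.1.** *Let $p$ minimize $\Phi_u$. Then:*

1. $U_\sigma(p)\le\sum_iu_i$.
2. *For every nonempty $A\subseteq[M]$, $\sigma(\exists i\in A:v_i\le p_i)\ge\min\{\beta,\sum_{i\in A}u_i\}$.*
3. *If $u'\ge u$, then $\Phi_{u'}$ has a minimizer that is at least $p$ in every coordinate.*

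*Proof.* For part 1, lower every positive coordinate of $p$ by a small $h>0$. This replaces $s$ by $(s-h)_+$. Minimality gives $\int\min\{h,s\}\,d\sigma\le h\sum_iu_i$. Divide by $h$ and let $h\to0$.

For part 2, if $p_i=1$ for some $i\in A$, the left side is $\beta$. Otherwise raise the coordinates in $A$ by a small $h$. Then $G$ increases by at most $h\,\sigma(\exists i\in A:v_i<p_i+h)$. By minimality it increases by at least $h\sum_{i\in A}u_i$. Divide by $h$ and let $h\to0$.

For part 3, let $p'$ minimize $\Phi_{u'}$. We have $s(p\vee p',v)=\max\{s(p,v),s(p',v)\}$ and $s(p\wedge p',v)\le\min\{s(p,v),s(p',v)\}$. Hence $G(p\vee p')-G(p')\le G(p)-G(p\wedge p')$. Also $(p\vee p')-p'=p-(p\wedge p')\ge0$. Together these give
$$\Phi_{u'}(p\vee p')-\Phi_{u'}(p')\le\Phi_u(p)-\Phi_u(p\wedge p')\le0 .$$
So $p\vee p'$ minimizes $\Phi_{u'}$. ∎

*Proof of Theorem 3.4.* Let $\epsilon=S_M^2/N$. If $\epsilon\ge\beta$, the upper bound is $M$ and there is nothing to prove. Otherwise let $\kappa_j=\epsilon/(S_M\sqrt j)$.

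When $j$ categories are active, give each of them quota $\kappa_j$. A category that was completed when $k>j$ were active keeps quota $\kappa_k$. Call this vector $u^{(j)}$. Then $u^{(M)}\le\dots\le u^{(1)}$. By part 3, the principal can successively choose minimizers $p^{(M)}\le\dots\le p^{(1)}$ of the corresponding potentials. It posts $p^{(j)}$ on the active categories.

Since $j\kappa_j\le\epsilon<\beta$, part 2 shows that the success probability is at least $j\kappa_j$. The expected wait is at most $\sum_j1/(j\kappa_j)=S_M^2/\epsilon=N$.

The entries of $u^{(1)}$ are $\kappa_1,\dots,\kappa_M$ in some order, and they sum to $\epsilon$. By part 1, $U_\sigma(p^{(1)})\le\epsilon$. Since $w\le p^{(1)}$, inequality (2) gives $\mathrm{COST}\le W(\alpha+\epsilon)$ on every run.

For optimality, take the uniform market with $\alpha=0$ and any menu strategy with finite expected wait. Consider an arrival $n$ at which $j$ categories are active. Given the past, let $z_i$ be the probability that it completes category $i$, and let $a_n=\sum_iz_i$. Since $z_i\le p_i$, the expected payment to this arrival is at least $\sum_iz_i^2\ge a_n^2/j$.

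Let $c_j$ and $n_j$ be the expected payment and expected wait while $j$ categories are active. Summing over the arrivals of this stage, we have $\mathbb E\sum a_n=1$. Cauchy–Schwarz gives $1\le n_j\,\mathbb E\sum a_n^2\le jc_jn_j$. A second application gives
$$S_M\le\sum_j\sqrt{c_jn_j}\le\sqrt{\mathbb E[\mathrm{COST}]\;\mathbb E[\mathrm{WAIT}]}.$$
So $V^{\rm menu}(0,N)\ge S_M^2/N$. By (3), $W(c/N)=c/N+O(N^{-2})$, which is smaller for large $N$ whenever $c<S_M^2$. ∎

### A.2 Market regimes

*Proof of Theorem 4.1.* Let a random $\alpha$-fraction strike, and let $y$ be the expected number of tasks bought at price $1$. Any lower price is accepted with probability at most $\beta$. Hence $y+(M-y)/\beta\le CM$, and $\mathbb E[\mathrm{COST}]\ge y\ge M(1-\beta C)_+/\alpha$.

For the upper bound, fix $x\in(0,1)$ and $\theta$ with $(1-\beta C)_+/\alpha<\theta<1$. Post $x$ while more than $\theta M$ categories are active, and post $1$ afterwards. Against any collective, the success probability in the first phase is at least $\beta-(1-D(x))^{\theta M}=\beta-o(1)$. The expected wait is at most $M((1-\theta)/\beta+\theta+o(1))$, which is below $CM$ for large $M$ by the choice of $\theta$. The cost is at most $(x+\theta)M$. Let $x\downarrow0$ and $\theta\downarrow(1-\beta C)_+/\alpha$. ∎

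*Proof of Observation 4.2.* The constraint defining $W(\alpha)$ is $\sum_i-\ln(1-f_i^a)\le K$. For $a\ge1$ the summand is convex, so equal floors are optimal. Thus $W(\alpha)=M(1-\beta^{1/M})^{1/a}=\Theta(M^{1-1/a})$. For $a<1$, a single floor gives $W(\alpha)\ge\alpha^{1/a}$, and $f\le-\ln(1-f^a)$ gives $W(\alpha)\le K$. Apply Theorem 3.3 with $\delta=1/2$, noting that $\alpha+8/C<1$. ∎

*Proof of Proposition 4.3.* Almost surely, only workers with $\ell<x_\alpha$ undercut the common floor $x_\alpha$. This gives the lower bound, and it settles the case $x_\alpha=1$.

Otherwise fix $x\in(x_\alpha,1]$ and $\alpha'$ with $\alpha<\alpha'<\mathbb P(\ell<x)$. If $k$ floors are at least $x$, they are undercut with probability at least
$$\mathbb E\big[1-\mathbb P(v_1\ge x\mid\omega)^k\big].$$
This tends to $\mathbb P(\ell<x)>\alpha'$ as $k\to\infty$. So $W(\alpha')\le xM+k_0$, with $k_0$ independent of $M$. For $C\ge4/(\delta(\alpha'-\alpha))$, Theorem 3.3 gives $(1-\delta)V(\alpha,CM)\le xM+k_0$. Let $M\to\infty$, then $C\to\infty$, and finally $\delta\downarrow0$ and $x\downarrow x_\alpha$. ∎

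*Proof of Proposition 4.4.* With active set $A$, post the least $p$ such that $\mu(\min_{i\in A}v_i\le p)\ge\alpha+M/N$. Whoever is recruited, the success probability is at least $M/N$. The floors equal to $p$ on $A$ and $0$ elsewhere are undercut with probability at most $\alpha+M/N$. Hence $p\le W(\alpha+M/N)/|A|$. Sum over $|A|=1,\dots,M$.

In the uniform market with $j$ active categories, a price $p\le1-\beta^{1/j}$ is acceptable to at most an $\alpha$-fraction of workers. The collective recruits all of them and has them strike. ∎

### A.3 The ladder: proof of Theorem 5.1(a)

**Size of the collective.** We have $\sum_if_i=K(S_M/\sqrt M-1)$, which tends to $K$ and is at most $K-K/\sqrt M$. Also $f_i\le K/\sqrt{iM}$, so $\sum_if_i^2\le K^2H_M/M$. Since $-\ln(1-f)\le f+f^2$ for $f\le1/2$, the product $\prod_i(1-f_i)$ is at least $\beta$ for large $M$, and it tends to $\beta$.

Fix $\beta'>\beta$ and take $M$ large. At a price $p<1$, an arrival completes category $i$ with probability at most
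$$(p-f_i)_+\prod_{k\ne i}(1-f_k)\le\beta'(p-f_i)_+.\tag{4}$$

**Rescaling.** Let $\varphi_i=Mf_i$. The empirical distribution of the $\varphi_i$ converges weakly to the density $\rho(\varphi)=2K^2/(K+\varphi)^3$ on $[0,\infty)$.

Fix a strategy with expected wait at most $CM$. For a Borel set $B$, let $\tau(B)$ be $1/M$ times the expected number of arrivals whose price satisfies $Mp\in B$. The measure $\tau$ has mass at most $C$.

Fix $L,Z>0$. Split the categories with $\varphi_i\le L$ into groups of $\lceil\sqrt M\rceil$ consecutive indices, with one possibly smaller group. For a group $\Gamma$, let $\varphi_\Gamma=\min_{i\in\Gamma}\varphi_i$. Then $\varphi_i-\varphi_\Gamma=O(M^{-1/2})$ for $i\in\Gamma$, uniformly over the groups.

**One group.** Fix $z\in[0,Z]$. Let $Y_n$ count the categories of $\Gamma$ that have not been bought at a rescaled price at most $\varphi_\Gamma+z$ before arrival $n$. Its final value is $Y=\#\{i\in\Gamma:Mw_i>\varphi_\Gamma+z\}$.

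The count can drop only at a rescaled price $y\le\varphi_\Gamma+z$. By (4), it then drops with probability at most $Y_n\beta'(y-\varphi_\Gamma)_+/M$. A drop lowers the harmonic number $H_{Y_n}$ by $1/Y_n$. Therefore
$$\mathbb E\big[H_{|\Gamma|}-H_Y\big]\le F(z):=\beta'\int_{[0,\varphi_\Gamma+z]}(y-\varphi_\Gamma)_+\,\tau(dy).$$
Since $H_{|\Gamma|}-H_Y\ge\ln\frac{|\Gamma|+1}{Y+1}$, Jensen's inequality gives $\mathbb E[Y]\ge|\Gamma|e^{-F(z)}-1$. Every wage is at least its floor, so integrating over $z$ yields
$$\mathbb E\sum_{i\in\Gamma}(Mw_i-\varphi_\Gamma)\ge|\Gamma|\int_0^Ze^{-F(z)}dz-Z.\tag{5}$$

Let $b_0=(\beta CK)^{-1/2}$ and $b(\varphi)=b_0(K+\varphi)$. Apply the tangent inequality $e^{-F}\ge e^{-x}(1+x-F)$ with $x=z^2/(2b^2)$ and $b=b(\varphi_\Gamma)$. This gives
$$\int_0^Ze^{-F(z)}dz\ge I_Z(b)-\beta'\int b^2\,g\Big(\frac{y-\varphi_\Gamma}b\Big)\tau(dy),\tag{6}$$
where
$$I_Z(b)=\int_0^Ze^{-z^2/(2b^2)}\Big(1+\frac{z^2}{2b^2}\Big)dz,\qquad g(t)=t_+\int_t^\infty e^{-s^2/2}ds .$$
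Note that $I_Z(b)\uparrow\frac32\sqrt{\pi/2}\;b$ as $Z\to\infty$, and that $\int_0^\infty g=\frac12\sqrt{\pi/2}$.

**Summing over groups.** The functions $\varphi\mapsto b(\varphi)^2g((y-\varphi)/b(\varphi))$ on $[0,L]$ are bounded and Lipschitz, uniformly in $y\ge0$. Their averages over the groups therefore converge to integrals against $\rho$, uniformly in $y$. Categories outside the groups have $w_i\ge f_i$. Combining (5) and (6),
$$\mathbb E[\mathrm{COST}]\ge K+\int_0^LI_Z(b(\varphi))\rho(\varphi)\,d\varphi-\beta'C\sup_{y\ge0}\int_0^\infty b(\varphi)^2g\Big(\frac{y-\varphi}{b(\varphi)}\Big)\rho(\varphi)\,d\varphi-o(1),$$
where the error does not depend on the strategy.

In the last integral, $b(\varphi)^2\rho(\varphi)=2K^2b_0^2/(K+\varphi)$. Substitute $t=(y-\varphi)/b(\varphi)$, so that $K+y=(K+\varphi)(1+b_0t)$. For $t\ge0$,
$$\frac{|d\varphi|}{K+\varphi}=\frac{b_0\,|dt|}{1+b_0t}\le b_0\,|dt| .$$
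The integral is thus at most $K^2b_0^3\sqrt{\pi/2}$ for every $y$.

Now let $Z,L\to\infty$ and $\beta'\downarrow\beta$. Since $\int b\rho=2Kb_0$, the limiting lower bound is
$$K+\sqrt{\pi/2}\,\big(3Kb_0-\beta CK^2b_0^3\big)=K+\sqrt{\frac{2\pi K}{\beta C}}.\qquad∎$$

### A.4 The rising pot: proof of Theorem 5.1(b)

We first prove the stopping inequality.

**Lemma A.2.** *Let $T\ge1$ be a stopping time with finite mean, and let $\lambda_n=\mathbb P(T=n\mid\mathcal F_{n-1})$. Let $h_n$ and $r_n$ be predictable, with $r_n$ positive, bounded and nondecreasing. Suppose that $h_0=0$ and $0\le h_n\le\min\{h_{n-1}+r_n,\lambda_n\}$ for $n\le T$. Then*
$$\mathbb E[h_T]\le\mathbb E\sqrt{\pi r_T/2}.$$

*Proof.* Define
$$R(h,r)=r\int_0^\infty e^{-ht-rt^2/2}dt,\qquad\psi(h,r)=h+R(h,r)-R(0,r).$$
Then $0\le R(h,r)\le R(0,r)=\sqrt{\pi r/2}$ and $\psi(0,r)=0$. The identity $\int_0^\infty(h+rt)e^{-ht-rt^2/2}dt=1$ gives, for $h>0$,
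$$\partial_h\psi=\frac{hR(h,r)}r=\int_0^\infty e^{-s-rs^2/(2h^2)}ds .$$
The right side is nonnegative, increasing in $h$ and decreasing in $r$. So $\psi$ is convex and nondecreasing in $h$, and nonincreasing in $r$. With $r_0=r_1$, it follows that for $n\le T$,
$$\psi(h_n,r_n)-\psi(h_{n-1},r_{n-1})\le(h_n-h_{n-1})\,\partial_h\psi(h_n,r_n)\le h_nR(h_n,r_n)\le\lambda_nR(h_n,r_n).$$
Sum over $n\le T$ and take expectations. By predictability, the right side becomes $\mathbb E\,R(h_T,r_T)$. So $\mathbb E\,\psi(h_T,r_T)\le\mathbb E\,R(h_T,r_T)$, which is the claim. ∎

**The strategy.** Fix any collective, and let $C$ be large. Let $\bar P_j$ be the square-root prices with $\gamma=C^{-1/2}$. Lemma 3.2 with $\delta=C^{-1/4}$, together with (3), shows that on every run
$$\sum_j\bar P_j\le K_1:=\frac{-\ln(\beta-2C^{-1/4})}{1-C^{-1/4}}=K+O(C^{-1/4}).$$
Let $\Delta=K_1/((C-2\sqrt C)M)$, and let $j_n$ be the number of active categories at arrival $n$. Starting from $p_0=0$, post
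$$p_n=\min\{p_{n-1}+\Delta/j_n,\ \bar P_{j_n}\}.$$

These prices never fall, and $\mathrm{COST}=\sum_nj_n(p_n-p_{n-1})\le K_1$. So at most $K_1/\Delta$ arrivals see the full increment. Every other arrival sees $\bar P_{j_n}$ and succeeds with probability at least $q_{j_n}$. Hence
$$\mathbb E[\mathrm{WAIT}]\le K_1/\Delta+2M\sqrt C=CM .$$

**Reduction to undercutters.** Let $X=(\mathrm{COST}-K)_+$. Since $\sigma$ is dominated by Lebesgue measure, $\beta-U_\sigma(w)\le\prod_i(1-w_i)\le e^{-\mathrm{COST}}$. Therefore
$$\beta(1-e^{-X})\le U_\sigma(w)\,\mathbf 1\{X>0\}.\tag{7}$$

Let $T_i$ be the arrival that completes category $i$, and let $J_i=j_{T_i}$. The $J_i$ form a permutation of $[M]$. Put $\eta=C^{-1/3}$ and $d_i=\eta/\sqrt{J_iM}$, so that $\sum_id_i\le2\eta$. Call a profile *deep* if $v_i<w_i-d_i$ for some $i$. We split the undercutters of $w$ into three classes.

**Deep undercutters.** Suppose $v_i<w_i-d_i$, and let $n_0\ge1$ be the first $n$ with $p_n\ge v_i$. The profile $v$ would accept at every arrival from $n_0$ to $T_i$. Since $p_{n_0-1}\le v_i$ and $j_n\ge J_i$ for these arrivals,
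$$d_i\le\sum_{n=n_0}^{T_i}\frac\Delta{j_n}\le\frac\Delta{\sqrt{J_i}}\sum_{n=n_0}^{T_i}\frac1{\sqrt{j_n}}.$$
So the sum of $j_n^{-1/2}$ over the arrivals at which $v$ would accept is at least $\eta/(\Delta\sqrt M)$.

Let $a_n$ be the $\sigma$-mass of profiles that would accept at arrival $n$. It is at most the conditional success probability, so $\mathbb E\sum_na_n/\sqrt{j_n}\le S_M$. Integrating the previous bound against $\sigma$ shows that the deep profiles have expected mass at most $2\Delta M/\eta$.

**Shallow undercutters of several categories.** These profiles have $v_i\in[w_i-d_i,w_i)$ for at least two indices $i$. Their mass is at most $\frac12(\sum_id_i)^2\le2\eta^2$.

**Shallow undercutters of one category.** The remaining undercutters lie in the sets
$$E_i=\{v:\ w_i-d_i\le v_i<w_i,\ \ v_k\ge w_k\text{ for all }k\ne i\}.$$
Let $\lambda_{i,n}$ be the conditional probability that arrival $n$ completes category $i$. Define the predictable process
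$$h_{i,0}=0,\qquad h_{i,n}=\min\{h_{i,n-1}+\beta\Delta/j_n,\ \lambda_{i,n}\}.$$

Fix a run with $X>0$. For $0\le n\le T_i$, let $x_n=\sigma(E_i\cap\{v_i\le p_n\})$. Then $x_0=0$ and $x_{T_i}=\sigma(E_i)$.

Every category $k$ that is active at arrival $n$ has $w_k\ge p_n$. So, up to a null set, the profiles counted by $x_n$ find $i$ acceptable and no other active category acceptable. This gives $x_n\le\lambda_{i,n}$. Moreover,
$$x_n-x_{n-1}\le(p_n-p_{n-1})\prod_{k\ne i}(1-w_k)\le\frac\Delta{j_n}\,e^{w_i-\mathrm{COST}}\le e^{w_i}\,\frac{\beta\Delta}{j_n}.$$
By induction, $e^{-w_i}x_n\le h_{i,n}$. Since also $\sigma(E_i)\le d_i$, we obtain $\sigma(E_i)\le h_{i,T_i}+w_id_i$.

We have $\sum_iw_id_i\le K_1\eta/\sqrt M$. Lemma A.2 with $r_n=\beta\Delta/j_n$ gives
$$\sum_i\mathbb E[h_{i,T_i}]\le\mathbb E\sum_i\sqrt{\frac{\pi\beta\Delta}{2J_i}}=\sqrt{\frac{\pi\beta\Delta}2}\,S_M\le\sqrt{2\pi\beta\Delta M}.$$

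**Conclusion.** Substituting the three bounds into (7),
$$\beta\,\mathbb E[1-e^{-X}]\le\sqrt{2\pi\beta\Delta M}+\frac{2\Delta M}\eta+2\eta^2+\frac{K_1\eta}{\sqrt M}.$$
Here $\Delta M=(1+O(C^{-1/4}))K/C$, and the two middle terms are $O(C^{-2/3})$. Since $X\le K_1-K=O(C^{-1/4})$, we also have $X\le(1+O(C^{-1/4}))(1-e^{-X})$. Therefore
$$\mathbb E[\mathrm{COST}]\le K+\mathbb E[X]\le K+\sqrt{\frac{2\pi K}{\beta C}}+O(C^{-2/3})+O(M^{-1/2}).$$
The implied constants depend only on $\alpha$, so the bound holds uniformly over collectives. Letting $M\to\infty$ completes the proof. ∎
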